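# Optimal Dataset Sizes for Contextual Stochastic Programs with Expected-Value Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data-driven approximation of a contextual expected-value-constrained program should, for every feature vector, exclude all infeasible decisions and retain all decisions that are feasible with a given margin. We determine how much data this requires, including the leading constant, and show that a weighted sample average approximation attains the optimum among all methods. The two requirements have different complexities: the cost of excluding infeasible decisions stays bounded as the number of constraints grows. For concave constraint functions, the dimension $d_u$ of the decision vector is replaced by $(d_u-1)/2$, and this value is optimal. The results also cover ordinary sample average approximation without features.

**Keywords:** Expected-value constraints, Contextual optimization, Sample average approximation, Minimax sample complexity, Macbeath regions

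## 1 Introduction

Service levels and risk budgets are usually expressed as expectations under a distribution that is known only through data. Sample average approximation (SAA) replaces these expectations with averages. Wang and Ahmed [18] show that the resulting feasible region lies between a tightened and a relaxed version of the true one, with probability tending to one exponentially fast. For convex programs, Oliveira and Thompson [13] obtain bounds that involve only the entropy of near-active sets and are logarithmic in the number $T$ of constraints.

When features are observed before the decision, the expectations become conditional and the averages become local. Rahimian and Pagnoncelli [15] formulate this contextual expected-value-constrained program (ECP) and approximate it with $k$-nearest neighbors (kNN). Their main result [15, Theorem 2] bounds the probability that the approximate region is contained in the true one for all feature vectors at once. With a margin $\kappa$ and $d_x$ features, their estimate of the dataset size is linear in $T$ and contains the factor $\kappa^{-2d_x}$.

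The statistical literature gives better orders. The uniform kNN bounds of Jiang [10] and, for bounded function classes, Portier [14] lead to the order $\kappa^{-(d_x+2)}$ up to logarithms. For a single Lipschitz regression function, exact sup-norm constants [4, 7, 11] and large-deviation asymptotics [12] are known. We claim no novelty for that order, for the single-function case, or for the triangular kernel, which we take from this literature. These results, however, do not determine the optimal dependence on the constraints and the decision set. That dependence is our subject.

Our first contribution is a feasibility bound with a rate that is exponential in the dataset size. The part of its prefactor that depends on the constraints and decisions is, up to a constant to the power $d_u$,

$$\min\{T(L\theta/\sigma)^D,\ (L\theta/\kappa)^D\}.$$

Here $L$ is a Lipschitz constant, $\theta$ is the diameter of the decision set, and $\sigma$ is the noise level. In general $D=d_u$, and for concave constraint functions $D=(d_u-1)/2$. No constraint qualification is needed. The corresponding prefactor in [15] is exponential in $T$.

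Our second contribution is to show that these quantities are the correct ones. We find, up to a factor $1+o(1)$, the smallest dataset with which any method can guarantee feasibility while retaining all decisions of slack $2\kappa$. To our knowledge, this formula and the exponent $(d_u-1)/2$ are new even without features.

Several ideas are borrowed. Rejecting a decision through a single violated constraint is the intersection-union principle [3]. Coverings by Macbeath regions are developed in [2], and coverings of the size in our Lemma 1 are due to Arya, da Fonseca, and Mount [1]. We prove the version we need with a projection argument in the spirit of Dudley [8]. Our hard instances adapt the cap construction of Feldman [9]. Thresholds given by a sum of two square roots are familiar from support recovery [6].

Section 2 describes the problem and its approximation. Section 3 states and proves the results, and Section 4 concludes.

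*Notation:* We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $\mathcal A^\circ$ is the polar of $\mathcal A$. A set is $r$-separated if its points are at mutual distance at least $r$. A variable $Z$ is sub-Gaussian with proxy $\sigma^2$ if $\mathbb E e^{sZ}\le e^{s^2\sigma^2/2}$ for all $s$, and $\|Z\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{Z^2/s^2}\le2\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 2 Contextual Expected-Value-Constrained Programming

### 2.1 The Problem

Let the feature vector $X$ take values in a compact metric space $(\mathcal X,\operatorname{dist})$, and fix a conditional law of $Y$ for each $x\in\mathcal X$. The contextual ECP is

$$\min_{u\in\mathcal U} f(u)\quad\text{s.t.}\quad m_t(u;x):=\mathbb E[G_t(u,Y)\mid X=x]\ge\epsilon,\quad t\in[T].\tag{C-ECP}$$

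Denote its feasible region by $\mathcal U_\epsilon(x)$. From i.i.d. observations $(X^i,Y^i)$, $i\in[n]$, we seek sets $\hat{\mathcal U}(x)$ such that

$$\mathcal U_{\epsilon+2\kappa}(x)\subseteq\hat{\mathcal U}(x)\subseteq\mathcal U_\epsilon(x)\qquad\forall x\in\mathcal X.\tag{1}$$

The right inclusion is the one studied in [15]. Since the empty set satisfies it, a discussion of optimality also needs the left one. Under (1), for any objective, a minimizer over $\hat{\mathcal U}(x)$ is feasible for (C-ECP) and costs no more than the optimum at target $\epsilon+2\kappa$.

### 2.2 Data-Driven Approximation

**Definition 1.** *Fix $\delta\in(0,1/4]$ and put*

$$\alpha=\epsilon+\kappa,\qquad h=(1-2\delta)\kappa,\qquad\beta=(1-\delta)^2 .$$

*Let $N$ be the constant in Assumption 2 below. Let $\mathcal Z$ be a maximal $(\delta\kappa/N)$-separated subset of $\mathcal X$, and let $\pi(x)$ be a point of $\mathcal Z$ nearest to $x$. Set $g_i(z)=(h-N\operatorname{dist}(z,X^i))_+$. For an offset $b\ge0$, define*

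$$\hat{\mathcal U}_b(x)=\Big\{u\in\mathcal U:\ \sum_{i\in[n]}g_i(\pi(x))\big(G_t(u,Y^i)-\alpha\big)\ge-\sigma^2b,\ \ t\in[T]\Big\}.$$

Unless all weights vanish, $\hat{\mathcal U}_0(x)$ is the feasible region of the data-driven formulation of [15] at level $\alpha$, with triangular weights in place of kNN weights. A positive offset lowers the level. The weights are nonnegative, so convex programs remain convex. If $\mathcal X$ is a single point, we recover ordinary SAA.

## 3 Finite Dataset Guarantees

The first two assumptions are in force throughout. They are the compactness, Lipschitz, and tail conditions of [15], with the Euclidean norm on decisions.

**Assumption 1.** *The set $\mathcal U\subset\mathbb R^{d_u}$ is nonempty and compact, with diameter at most $\theta$. Each $G_t(\cdot,y)$ is $L$-Lipschitz on $\mathcal U$.*

**Assumption 2.** *Each $m_t(u;\cdot)$ is $N$-Lipschitz. For all $t,u,x$, given $X=x$, the variable $G_t(u,Y)-m_t(u;x)$ is sub-Gaussian with proxy $\sigma^2$.*

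We take $0<\kappa\le\sigma\le L\theta$, which can be arranged by enlarging $\sigma$ and $L$. The next two assumptions are used only where indicated.

**Assumption 3** (concave case). *We have $d_u\ge2$, the set $\mathcal U$ is convex, and each $G_t(\cdot,y)$ is concave.*

**Assumption 4.** *There are $d_x\ge0$ and $\vartheta,\vartheta',r_0>0$ such that $\vartheta r^{d_x}\le P\{\operatorname{dist}(x,X)<r\}\le\vartheta'r^{d_x}$ for all $x\in\mathcal X$ and $0<r\le r_0$.*

Concavity holds for the integrated chance, CVaR, and second-order dominance constraints listed in [15]. In Assumption 4, $d_x$ may be an intrinsic dimension. The problem without features corresponds to $d_x=0$ and $\vartheta=\vartheta'=1$.

### 3.1 Main Results

Let $D=d_u$ in the general case and $D=(d_u-1)/2$ in the concave case. Define

$$A_{\rm in}=T\Big(\frac{L\theta}{\sigma}\Big)^D,\qquad A_{\rm out}=\min\Big\{A_{\rm in},\Big(\frac{L\theta}{\kappa}\Big)^D\Big\},\qquad K=\Big(\frac{C_0}{\delta}\Big)^{d_u},$$

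where $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *For every law of $X$ and every $n$,*

$$P^n\{\hat{\mathcal U}_0(x)\subseteq\mathcal U_\epsilon(x)\ \ \forall x\in\mathcal X\}\ge1-K|\mathcal Z|A_{\rm out}\,e^{-nB},$$

$$P^n\{\mathcal U_{\epsilon+2\kappa}(x)\subseteq\hat{\mathcal U}_0(x)\ \ \forall x\in\mathcal X\}\ge1-K|\mathcal Z|A_{\rm in}\,e^{-nB},$$

*where*

$$B=\min_{z\in\mathcal Z}\Big(-\log\mathbb E\exp\Big\{-\frac{\beta\,(h-N\operatorname{dist}(z,X))_+^2}{2\sigma^2}\Big\}\Big).$$

*If the lower bound in Assumption 4 holds and $\kappa\le Nr_0$, then*

$$|\mathcal Z|\le\frac1\vartheta\Big(\frac{2N}{\delta\kappa}\Big)^{d_x},\qquad B\ge\frac{3\beta\vartheta\, h^{d_x+2}}{4(d_x+1)(d_x+2)\sigma^2N^{d_x}}.$$

We next compare with all possible methods. A *rule* maps a dataset to a family of sets $\hat{\mathcal U}(x)$. It may be randomized, and it may use $\mathcal U$, the functions $G_t$, the law of $X$, and all parameters.

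Fix the law of $X$ and the parameters. Let $n^*$ be the least $n$ such that, for every $\mathcal U$ and $(G_t)$ satisfying Assumption 1, some rule achieves (1) with probability at least $1-\rho$ under every conditional law satisfying Assumption 2. The dimension of $Y$ is unrestricted. In the concave case, Assumption 3 is imposed as well. Define

$$H_{\rm out}=\log\frac{(N/\kappa)^{d_x}A_{\rm out}}{\rho},\qquad H_{\rm in}=\log\frac{(N/\kappa)^{d_x}A_{\rm in}}{\rho},$$

$$\Phi(w)=\tfrac12\Big(\sqrt{\log (wA_{\rm out})}+\sqrt{\log (wA_{\rm in})}\Big)^2\quad(w\ge1),\qquad \chi(z)=\mathbb E\big[(\kappa-N\operatorname{dist}(z,X))_+^2\big].$$

**Theorem 2.** *Fix a law of $X$ satisfying Assumption 4. Let all other parameters vary along a sequence with*

$$\rho\le1/4,\qquad\kappa/\sigma\to0,\qquad\kappa/N\to0,\qquad d_u/H_{\rm in}\to0 .$$

*Then, in both the general and the concave case,*

$$n^*=(1+o(1))\,\bar n,\qquad\bar n:=\sup_{\mathcal W}\frac{\sigma^2\,\Phi(|\mathcal W|/\rho)}{\max_{z\in\mathcal W}\chi(z)},$$

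*where $\mathcal W$ ranges over the nonempty $(4\kappa/N)$-separated subsets of $\mathcal X$. The rule $\hat{\mathcal U}_b$ attains this size with $b=\log(A_{\rm in}/A_{\rm out})/(2\beta)$ and $\delta\to0$ sufficiently slowly.*

There is no restriction on $T$. The condition $d_u/H_{\rm in}\to0$ is automatic if $d_u$ is bounded and $d_x>0$, or if $L\theta/\sigma\to\infty$. For given $\delta$, the rule uses neither $\rho$ nor the law of $X$.

**Proposition 1.** *In the setting of Theorem 2,*

$$n^*\le(1+o(1))\,\frac{(d_x+1)(d_x+2)\,\sigma^2N^{d_x}}{4\vartheta\,\kappa^{d_x+2}}\Big(\sqrt{H_{\rm out}}+\sqrt{H_{\rm in}}\Big)^2.\tag{2}$$

*Equality holds if the lower bound in Assumption 4 is an equality for all $r\le r_0$ and all $x$ in some open ball of $\mathcal X$. In particular, without features,*

$$n^*=(1+o(1))\frac{\sigma^2}{2\kappa^2}\Big(\sqrt{H_{\rm out}}+\sqrt{H_{\rm in}}\Big)^2.$$

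**Remark 1.** The feasibility bound in Theorem 1 stops depending on $T$ once $T\ge(\sigma/\kappa)^D$. When $\log T\gg H_{\rm out}$, the right side of (2) is asymptotically one quarter of its value with $H_{\rm in}$ in both places. When $d_u\log(L\theta/\sigma)$ dominates the other terms, concavity multiplies the optimal dataset size by $(d_u-1)/(2d_u)$, which is less than one half.

**Remark 2.** The choice $k_n=o(n)$ in [15] cannot give a rate that is exponential in $n$. Take $G_1(u,y)=y$, with $Y\sim\mathrm N(\epsilon-\kappa,\sigma^2)$ independent of $X$. Every decision is infeasible, but the kNN average exceeds $\alpha$ with probability $e^{-O(k_n)}$. The rate constant in [15] must therefore be read as depending on $n$. The constant $B$ above does not.

### 3.2 Proofs

We use two groups of published results.

**Fact 1** ([17, Sections 2.5–2.6 and Theorem 8.1.6]). *A sub-Gaussian variable with proxy $\sigma^2$ has $\psi_2$-norm at most $C\sigma$. Centering increases this norm by at most a factor $C$. Independent centered variables satisfy $\|\sum Z_i\|_{\psi_2}^2\le C\sum\|Z_i\|_{\psi_2}^2$.*

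*Further, let $Q$ lie in a ball of radius one for a norm $\|\cdot\|_*$ on $\mathbb R^k$. If a centered continuous process on $Q$ satisfies $\|Z_u-Z_{u'}\|_{\psi_2}\le a\|u-u'\|_*$, then for $r\ge0$,*

$$P\Big\{\sup_{u,u'\in Q}|Z_u-Z_{u'}|>Ca(\sqrt k+r)\Big\}\le2e^{-r^2}.$$

**Fact 2.** *Let $\omega=\operatorname{vol}\mathbb B$ in $\mathbb R^k$. An origin-symmetric convex body $\mathcal M$ satisfies $\operatorname{vol}\mathcal M\cdot\operatorname{vol}\mathcal M^\circ\ge c^k\omega^2$ [5]. Any convex body $\mathcal A$ satisfies $\operatorname{vol}(\mathcal A-\mathcal A)\le4^k\operatorname{vol}\mathcal A$ [16].*

#### 3.2.1 Covering the Decisions

**Lemma 1.** *Let $k\ge2$, let $\mathcal K\subset\mathbb R^k$ be nonempty, compact, and convex with diameter at most $\theta$, and let $0<r\le\theta$. Put $\mathcal K^+=\mathcal K+r\mathbb B$ and $\mathcal M(v)=(\mathcal K^+-v)\cap(v-\mathcal K^+)$. For $0<\lambda\le1$, any $R\subseteq\mathcal K$ is covered by at most $(C/\lambda)^k(\theta/r)^{(k-1)/2}$ sets $v+\lambda\mathcal M(v)$ with $v\in R$.*

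*Proof.* Translate and divide lengths by $2\theta$, so that $\mathcal K^+\subseteq\mathbb B$. The desired bound becomes $(C/\lambda)^kr^{-(k-1)/2}$. Put $\mu=\lambda/4$. If $p=v+\mu a$ with $a\in\mathcal M(v)$, then

$$(1-\mu)\mathcal M(v)\subseteq\mathcal M(p)\subseteq(1+\mu)\mathcal M(v).\tag{3}$$

The first inclusion holds because $p\pm(1-\mu)\mathcal M(v)\subseteq v+\mathcal M(v)$. The second follows from the identity $v\pm w/(1+\mu)=[(p\pm w)+\mu(v-a)]/(1+\mu)$.

Choose a maximal family of disjoint sets $v_j+\mu\mathcal M(v_j)$, $j\in[J]$, with $v_j\in R$. It is finite, since each set contains a ball of radius $\mu r$. For $v\in R$, the set $v+\mu\mathcal M(v)$ meets one of them. Applying (3) at a common point gives $\mathcal M(v)\subseteq3\mathcal M(v_j)$, and hence $v\in v_j+\lambda\mathcal M(v_j)$. It remains to bound $J$.

Let $\mathcal K'=\{p:p+(r/2)\mathbb B\subseteq\mathcal K^+\}$, which contains all the disjoint sets. Let $\nu$ be the uniform probability measure on the unit sphere, and put $\Delta(p,e)=\max_{q\in\mathcal K^+}\langle q-p,e\rangle$. With $\mathcal A=(\mathcal K^+-p)^\circ$, we have $\mathcal M(p)^\circ\subseteq\mathcal A-\mathcal A$ and $\operatorname{vol}\mathcal A=\omega\int\Delta(p,e)^{-k}d\nu(e)$. By (3) and Fact 2,

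$$J\Big(\frac\mu2\Big)^k\le\int_{\mathcal K'}\frac{dp}{\operatorname{vol}\mathcal M(p)}\le\frac{C^k}{\omega}\int_{\mathcal K'}\int\Delta(p,e)^{-k}\,d\nu(e)\,dp.\tag{4}$$

Let $F(s)$ be the $(\operatorname{vol}\otimes\nu)$-measure of the pairs with $p\in\mathcal K^+$ and $\Delta(p,e)\le s$. We claim that

$$F(s)\le C^k\omega\, s^{(k+1)/2}.$$

This is trivial for $s\ge1$. For $s<1$ and such a pair, put $y=p+e$ and let $q(y)$ be the projection of $y$ onto $\mathcal K^+$. Then $1-s\le\|y-q(y)\|\le1$. The projection inequality $\langle y-q(y),p-q(y)\rangle\le0$ gives

$$\|e-(y-q(y))\|^2=\|q(y)-p\|^2\le\langle e,q(y)-p\rangle\le s.$$

By Steiner's formula and $\mathcal K^+\subseteq\mathbb B$, the possible points $y$ have volume at most $\omega(2^k-(2-s)^k)\le k2^{k-1}\omega s$. For each $y$, the possible directions $e$ lie in a ball of radius $\sqrt s$, whose $\nu$-measure is at most $C^ks^{(k-1)/2}$. The map $(p,e)\mapsto(y,e)$ preserves measure, so the claim follows.

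Since $\Delta\ge r/2$ on $\mathcal K'$, the double integral in (4) is at most

$$\sum_{j\ge0}(2^{j-1}r)^{-k}F(2^jr)\le C^k\omega\,r^{-(k-1)/2}.\qquad\square$$

For the next two lemmas, fix $z\in\mathcal Z$ and condition on $X^1,\dots,X^n$. Abbreviate $m_t(u)=m_t(u;z)$ and $g_i=g_i(z)$. Put $S=\sigma^{-2}\sum_ig_i^2$, suppose $S>0$, and define

$$\xi_t(u)=\frac1{\sigma^2\sqrt S}\sum_{i\in[n]}g_i\big(G_t(u,Y^i)-m_t(u;X^i)\big).$$

Each $\xi_t(u)$ is sub-Gaussian with proxy one. Call $(t,Q)$ a *cell* if, for either sign and all $s\ge0$,

$$P\Big\{\sup_{u\in Q}\pm\xi_t(u)\ge s\Big\}\le3e^{d_u}e^{-\beta s^2/2}.\tag{5}$$

**Lemma 2.** *Let $\emptyset\ne\mathcal T'\subseteq[T]$, $m=\min_{t\in\mathcal T'}m_t$, $a\in[\kappa,\sigma]$, and $R\subseteq\mathcal U$. There are at most $(C/\delta)^{d_u}(L\theta/a)^{d_u}$ cells $(t,Q)$ with $t\in\mathcal T'$ whose sets cover $R$ and satisfy*

$$m_t\le\sup_Rm+\delta a\quad\text{on }Q.\tag{6}$$

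*If Assumption 3 holds and $\epsilon-2\kappa\le m\le\epsilon+4\kappa$ on $R$, then $(C/\delta)^{d_u}(L\theta/a)^{(d_u-1)/2}$ cells suffice.*

*Proof.* We first give a sufficient condition for (5). Suppose that $Q$ lies in a ball of radius one for some norm $\|\cdot\|_*$, and that whenever $g_i>0$,

$$\|G_t(u,Y^i)-G_t(u',Y^i)\|_{\psi_2}\le c_0\delta\sigma\|u-u'\|_*\qquad(u,u'\in Q).\tag{7}$$

For a small absolute constant $c_0\le1$, Fact 1 shows that the oscillation of $\xi_t$ on $Q$ exceeds $\delta(\sqrt{d_u}+r)/2$ with probability at most $2e^{-r^2}$. Taking $r=2s-\sqrt{d_u}$, it exceeds $\delta s$ with probability at most $2e^{d_u-2s^2}$. This last bound is trivial if $r<0$. At one fixed point of $Q$, we have $P\{\pm\xi_t\ge(1-\delta)s\}\le e^{-\beta s^2/2}$. Adding the two bounds gives (5).

In the general case, cover $R$ by at most $(C/\delta)^{d_u}(L\theta/a)^{d_u}$ balls of radius $c_0\delta a/L$ centered in $R$. For each center $v$, let $Q$ be the part of $R$ in its ball and choose $t\in\mathcal T'$ with $m_t(v)=m(v)$. Lipschitz continuity gives (6) and (7).

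In the concave case, extend $G_t(\cdot,y)$ to $\mathbb R^{d_u}$ by $u\mapsto\max_{u'\in\mathcal U}\{G_t(u',y)-L\|u-u'\|\}$. The extension is concave and $L$-Lipschitz, and so is its conditional mean, still denoted by $m_t$. We may assume $R\neq\emptyset$. Apply Lemma 1 with

$$\mathcal K=\{u\in\mathcal U:m(u)\ge\epsilon-2\kappa\},\qquad r=a/L,\qquad\lambda=c_1\delta,$$

where $c_1\le1/7$ is a small absolute constant. For each center $v$, put $Q=R\cap(v+\lambda\mathcal M(v))$ and choose $t\in\mathcal T'$ with $m_t(v)=m(v)$.

On $\mathcal K^+$ we have $m_t\ge\epsilon-2\kappa-a\ge m_t(v)-7a$. For $w\in\mathcal M(v)$ and $\tau\in[0,1]$, concavity therefore gives

$$m_t(v+\tau w)-m_t(v)\le\tau\big(m_t(v)-m_t(v-w)\big)\le7\tau a.$$

This proves (6). It also shows that $|m_t-m_t(v)|\le7a$ on $v+\mathcal M(v)$.

Every $p\in v+\mathcal M(v)$ is within distance $a/L$ of some $p'\in\mathcal K$. If $g_i>0$, then $|m_t(p';X^i)-m_t(p')|\le\kappa$, so

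$$|G_t(p,Y^i)-m_t(v)|\le|G_t(p',Y^i)-m_t(p';X^i)|+9a+\kappa.$$

Hence $\|G_t(p,Y^i)-m_t(v)\|_{\psi_2}\le C\sigma$ for all $p\in v+\mathcal M(v)$.

Let $\|\cdot\|_*$ be the norm with unit ball $\lambda\mathcal M(v)$. For distinct $u,u'\in Q$, put $\tau=2\lambda\|u'-u\|_*\le1$ and $w=(u'-u)/\tau$. Then $w\in\frac12\mathcal M(v)$, so $u\pm w\in v+\mathcal M(v)$. For every $y$, concavity gives

$$\tau\big(G_t(u+w,y)-G_t(u,y)\big)\le G_t(u',y)-G_t(u,y)\le\tau\big(G_t(u,y)-G_t(u-w,y)\big).$$

At $y=Y^i$, the middle term thus has $\psi_2$-norm at most $C\sigma\tau$. This is (7) when $c_1$ is small enough. $\square$

#### 3.2.2 Upper Bounds

Let $E_{\rm out}(z)$ be the event that $\hat{\mathcal U}_b$ violates the right inclusion in (1) at some $x$ with $\pi(x)=z$. Define $E_{\rm in}(z)$ in the same way for the left inclusion.

**Lemma 3.** *Conditionally on the features, if $S>0$ and $0\le b\le S$, then*

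$$P\{E_{\rm out}(z)\}\le KA_{\rm out}\,e^{-\beta(S-b)^2/(2S)},\qquad P\{E_{\rm in}(z)\}\le KA_{\rm in}\,e^{-\beta(S+b)^2/(2S)}.$$

*Proof.* Put $s_\pm=(S\pm b)/\sqrt S$. The $t$th sample constraint reads

$$\sigma^{-2}\sum_ig_i\big(m_t(u;X^i)-\alpha\big)+\sqrt S\,\xi_t(u)\ge-b.$$

If $m_t(u)\le\alpha-h$, then $m_t(u;X^i)-\alpha\le-g_i$ whenever $g_i>0$, so the first term is at most $-S$. If $m_t(u)\le\alpha-h-2\kappa$, it is at most $-3S$, because $g_i\le\kappa$. The symmetric statements hold above $\alpha+h$ and $\alpha+h+2\kappa$. Since $0\le b\le S$, we obtain:

(a) Suppose $u$ satisfies sample constraint $t$. If $m_t(u)\le\epsilon+2\delta\kappa$, then $\xi_t(u)\ge s_-$. If $m_t(u)\le\epsilon-2\kappa+2\delta\kappa$, then $\xi_t(u)\ge2s_-$.

(b) Suppose $u$ violates sample constraint $t$. If $m_t(u)\ge\epsilon+2\kappa-2\delta\kappa$, then $-\xi_t(u)\ge s_+$. If $m_t(u)\ge\epsilon+4\kappa$, then $-\xi_t(u)\ge2s_+$.

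Note that $|m_t(u;x)-m_t(u)|\le\delta\kappa$ when $\pi(x)=z$. We apply Lemma 2 in three ways.

1. On $E_{\rm out}(z)$, some $u\in R=\{\min_tm_t\le\epsilon+\delta\kappa\}$ satisfies *all* sample constraints. Cover $R$ with $\mathcal T'=[T]$ and $a=\kappa$. By (6) and (a), a cell $(t,Q)$ with $u\in Q$ has $\xi_t(u)\ge s_-$. No union over $t$ is needed.
2. On $E_{\rm out}(z)$, there are also $t$ and $u\in R=\{m_t\le\epsilon+\delta\kappa\}$ with $\xi_t(u)\ge s_-$. For each $t$, cover this set with $\mathcal T'=\{t\}$ and $a=\sigma$.
3. On $E_{\rm in}(z)$, there are $t$ and $u\in R=\{m_t\ge\epsilon+2\kappa-\delta\kappa\}$ with $-\xi_t(u)\ge s_+$. For each $t$, cover this set with $\mathcal T'=\{t\}$ and $a=\sigma$.

Summing (5) over the cells, and taking the better of the first two bounds, proves the general case.

In the concave case, split each $R$ into the part where $\epsilon-2\kappa\le m\le\epsilon+4\kappa$ and the remainder. Cover the first part using the second assertion of Lemma 2, and the remainder using the first assertion. On the remainder, (a) and (b) double the relevant threshold $s$; in case 1 this uses (6). The remainder therefore contributes a probability of at most

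$$\min\big\{1,(C/\delta)^{d_u}(L\theta/a)^{d_u}e^{-2\beta s^2}\big\}\le(C/\delta)^{d_u/4}(L\theta/a)^{d_u/4}e^{-\beta s^2/2},$$

where we used $\min\{1,y\}\le y^{1/4}$. Since $d_u/4\le(d_u-1)/2$, the lemma follows. $\square$

*Proof of Theorem 1.* With $b=0$, the exponential factors in Lemma 3 equal $e^{-\beta S/2}$, and the resulting bounds are trivial when $S=0$. Independence gives $\mathbb Ee^{-\beta S/2}\le e^{-nB}$. Summing over $z\in\mathcal Z$ proves both inequalities.

The open balls of radius $\delta\kappa/(2N)$ about the points of $\mathcal Z$ are disjoint, which bounds $|\mathcal Z|$. For a variable $V\in[0,1/2]$ we have $-\log\mathbb Ee^{-V}\ge\frac34\mathbb EV$. The bound on $B$ then follows from the identity

$$\mathbb E\big[(a-N\operatorname{dist}(z,X))_+^2\big]=\int_0^a2(a-s)\,P\{N\operatorname{dist}(z,X)<s\}\,ds\tag{8}$$

with $a=h$. $\square$

We record three estimates in the setting of Theorem 2, where $H_{\rm in}\to\infty$. By (8),

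$$\chi_0\le\chi(z)\le\frac{\vartheta'}{\vartheta}\chi_0,\qquad\chi_0:=\frac{2\vartheta\kappa^{d_x+2}}{(d_x+1)(d_x+2)N^{d_x}}.\tag{9}$$

Subadditivity of the square root gives

$$\sqrt{\Phi(ww')}\le\sqrt{\Phi(w)}+\sqrt{2\log w'}\qquad(w,w'\ge1).\tag{10}$$

Finally, a maximal $(4\kappa/N)$-separated set $\mathcal W$ has at least $(N/(4\kappa))^{d_x}/\vartheta'$ points, so $\Phi(|\mathcal W|/\rho)\ge H_{\rm in}/2-O(1)$. Together with (9), this shows that eventually

$$\bar n\chi(z)/\sigma^2\ge\frac{\vartheta}{4\vartheta'}H_{\rm in}\qquad\forall z\in\mathcal X.\tag{11}$$

*Proof of Theorem 2, upper bound.* Fix a small $\delta$ and take $b$ as in the theorem. Fix $z\in\mathcal Z$ and $w>1$. Put $I=\Phi(w)/\beta\ge b$ and $\lambda_\pm=1\pm b/I\in[0,2]$. Write $A_-=A_{\rm out}$ and $A_+=A_{\rm in}$. Given the features, the probability of $E_{\rm out}(z)\cup E_{\rm in}(z)$ is at most

$$K\sum_\pm A_\pm\exp\big\{-\beta\big(\lambda_\pm(S\pm b)-\lambda_\pm^2S/2\big)\big\}.$$

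For $S>b$, this follows from Lemma 3 by completing the square. For $S\le b$, the term with the minus sign is at least one.

For $0\le a\le1/2$, the inequality $e^{-y}\le1-y+y^2/2$ gives $\mathbb Ee^{-aS}\le\exp\{-a(1-\kappa^2/\sigma^2)\mathbb ES\}$. Apply this with $a=\beta(\lambda_\pm-\lambda_\pm^2/2)$. The definitions of $I$ and $b$ give $\beta(I\pm b)^2/(2I)=\log(wA_\pm)$. Consequently,

$$\beta(1-\kappa^2/\sigma^2)\,\mathbb ES\ge\Phi(w)\quad\Longrightarrow\quad P^n\{E_{\rm out}(z)\cup E_{\rm in}(z)\}\le\frac{2K}{w}.\tag{12}$$

Moreover, by Assumption 4 and (9),

$$\frac{\sigma^2\,\mathbb ES}{n}\ge\chi(z)-4\delta\kappa^2P\{\operatorname{dist}(z,X)<\kappa/N\}\ge(1-O(\delta))\chi(z),$$

where the implied constant depends only on the law of $X$.

Order $\mathcal Z=\{z_1,z_2,\dots\}$ so that $\chi(z_j)$ is nondecreasing, and set $w_j=2K(1+\log|\mathcal Z|)\,j/\rho$. Then $\sum_j2K/w_j\le\rho$. By Assumption 4, a ball of radius $4\kappa/N$ contains at most $J=(\vartheta'/\vartheta)(10/\delta)^{d_x}$ points of $\mathcal Z$. Thus $\{z_1,\dots,z_j\}$ contains a nonempty $(4\kappa/N)$-separated set with at least $j/J$ points. The definition of $\bar n$ and (10) give

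$$\sqrt{\Phi(w_j)}\le\sqrt{\bar n\chi(z_j)/\sigma^2}+\sqrt{2\log\big(2KJ(1+\log|\mathcal Z|)\big)}.$$

For fixed $\delta$, the logarithm under the last root is $O(d_u+\log H_{\rm in})=o(H_{\rm in})$. By (11), $\Phi(w_j)\le(1+o(1))\bar n\chi(z_j)/\sigma^2$ uniformly in $j$. Therefore (12) applies to every pair $(z_j,w_j)$ once $n\ge(1+O(\delta)+o(1))\bar n$, and (1) then holds with probability at least $1-\rho$. Letting $\delta\to0$ slowly completes the proof. $\square$

#### 3.2.3 Lower Bound

We build an instance with $M$ distinguished decisions, each governed by $q$ independent coordinates of $Y$.

**Lemma 4.** *Let $\kappa\le\sigma/4$. There are integers $M,q\ge1$, a set $\mathcal U$, points $u_1,\dots,u_M\in\mathcal U$, and functions $G_t$ on $\mathcal U\times\{-\sigma,\sigma\}^{M\times q}$ that satisfy Assumption 1, satisfy Assumption 3 in the concave case, and have the following properties.*

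*(i) For each $t$ and $u$, the function $G_t(u,\cdot)$ is affine in a single coordinate, with slope in $[0,1]$.*

*(ii) Suppose that $|\mathbb EY_{jl}|\le2\kappa$ for all $j,l$. Then $\min_t\mathbb EG_t(u_j,Y)$ is less than $\epsilon$ if $\mathbb EY_{jl}<-\kappa$ for some $l$. It is at least $\epsilon+2\kappa$ if $\mathbb EY_{jl}\ge\kappa$ for all $l$.*

*(iii) $M\ge c^{d_u}A_{\rm out}$ and $Mq\ge c^{d_u}A_{\rm in}$. If $q>1$, then $M\ge c\sqrt{\sigma/\kappa}$.*

*Proof.* In the general case, put $k=d_u$ and $p=1$, and for $v\in\mathbb B\subset\mathbb R^k$ define

$$\mathcal U=\tfrac\theta3\mathbb B,\qquad u(v)=\tfrac\theta3v,\qquad\ell_v(\tfrac\theta3w)=\|w-v\|.$$

In the concave case, put $k=d_u-1$ and $p=2$, and for $v\in\mathbb B\subset\mathbb R^k$ define

$$\mathcal U=\tfrac\theta3\{(w,s):\|w\|^2\le s\le1\},\quad u(v)=\tfrac\theta3(v,\|v\|^2),\quad\ell_v\big(\tfrac\theta3(w,s)\big)=s-2\langle v,w\rangle+\|v\|^2.$$

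In both cases $D=k/p$, the diameter of $\mathcal U$ is at most $\theta$, and $\ell_v$ is $(7/\theta)$-Lipschitz. Also, $\ell_v\ge\|w-v\|^p$ on $\mathcal U$, with equality at $u(w)$. Set

$$\gamma=\frac{14\sigma}{L\theta},\qquad\gamma_0=\frac{3\kappa}{\sigma}\gamma,\qquad\varphi_v=(1-\ell_v/\gamma)_+.$$

Let $\mathcal V$ be a maximal $\gamma_0^{1/p}$-separated subset of $\mathbb B$. Comparing volumes shows that $|\mathcal V|\ge\gamma_0^{-D}$, and that a ball of radius $2\gamma^{1/p}$ contains at most $\Gamma=5^k(\gamma/\gamma_0)^D$ points of $\mathcal V$. Hence any subset containing at least half of $\mathcal V$ has a $2\gamma^{1/p}$-separated subset of size

$$M_0=\big\lceil|\mathcal V|/(2\Gamma)\big\rceil\ge c^{d_u}(L\theta/\sigma)^D.$$

Removing such subsets one at a time produces $F$ disjoint classes of size $M_0$, with $FM_0\ge|\mathcal V|/2$.

If $T\le F$, assign a different class to each constraint, and put $q=1$ and $M=TM_0$. Otherwise, assign each class to $q=\lfloor T/F\rfloor$ constraints, with at most one class per constraint, and put $M=FM_0$. In the second case $M\ge|\mathcal V|/2$ and $Mq\ge TM_0/2$. Since $D\ge1/2$ and $L\theta\ge\sigma$, property (iii) follows.

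Let $\mathcal V_t$ be the class of constraint $t$, possibly empty. The points $u_j$ are the points $u(v)$ with $v$ in an assigned class. The $q$ coordinates belonging to such a point are indexed by the constraints $t$ with $v\in\mathcal V_t$. Define

$$G_t(u,y)=\alpha+\sigma-\sum_{v\in\mathcal V_t}(\sigma-y_{v,t})\varphi_v(u).$$

By separation, at most one $\varphi_v$ in this sum is nonzero at any $u$. This proves (i) and shows that the sum equals the maximum of its terms. Thus $G_t(\cdot,y)$ has Lipschitz constant at most $14\sigma/(\theta\gamma)=L$. When $p=2$, each $\varphi_v$ is convex, so $G_t(\cdot,y)$ is concave.

If $w\in\mathcal V_t$, then $G_t(u(w),y)=\alpha+y_{w,t}$. If $w\in\mathcal V\setminus\mathcal V_t$, then $\varphi_v(u(w))\le1-3\kappa/\sigma$ for all $v\in\mathcal V_t$, so

$$\mathbb EG_t(u(w),Y)\ge\alpha+\sigma-(\sigma+2\kappa)(1-3\kappa/\sigma)\ge\epsilon+2\kappa.$$

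This proves (ii). $\square$

**Lemma 5.** *Let $0\le r_i\le r\le1/2$ for $i\in[n]$, and let $I>0$ satisfy $\sum_ir_i^2\le(1-r^2)I$. Let $P_s$ be the law of $n$ independent signs with means $sr_i$. Consider testing $P_1^{\otimes q}$ against the mixture in which one uniformly chosen factor is replaced by $P_{-1}$. With equal prior weights, the error probability of every test is at least*

$$\frac1{144}e^{-(\zeta+5)^2},\qquad\zeta:=\frac{(I-\frac12\log q)_+}{\sqrt{2I}}.$$

*Proof.* Let $\Lambda=dP_{-1}/dP_1$, and let $\bar\Lambda$ be its average over the $q$ blocks. The smallest error probability is $\frac12\mathbb E\min\{1,1/\bar\Lambda\}\ge\frac12\mathbb E[1/(1+\bar\Lambda)]$, with expectations under the mixture. By symmetry, we may take the first block to be the replaced one. The other likelihood ratios have mean one, so Jensen's inequality bounds the error from below by

$$\tfrac12\,\mathbb E_{P_{-1}}\frac1{2+\Lambda/q}\ge\tfrac16P_{-1}\{\Lambda\le q\}.$$

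Put $s=\min\{1,\log q/(2I)\}$, so that $\zeta^2=(1-s)^2I/2$. Under $P_{-s}$, the variable $\log\Lambda=-2\sum_iy_i\operatorname{artanh}r_i$ has mean at most $2sI\le\log q$. Let $V$ be its centered version. A sign with mean in $[-1/2,1/2]$ has kurtosis at most $3$, so $\mathbb EV^4\le3(\mathbb EV^2)^2$. Unless $V=0$, the Cauchy–Schwarz and Hölder inequalities give

$$P_{-s}\{\Lambda\le q\}\ge P_{-s}\{V\le0\}\ge\frac{(\mathbb E|V|)^2}{4\,\mathbb EV^2}\ge\frac{(\mathbb EV^2)^2}{4\,\mathbb EV^4}\ge\frac1{12}.$$

If $V=0$, the probability is one.

The Kullback–Leibler divergence between signs with means $a$ and $a'$ is $\int_{a'}^{a}(a-\tau)(1-\tau^2)^{-1}d\tau$. Hence, under $P_{-s}$, the variable $\log(dP_{-s}/dP_{-1})$ has mean at most $\zeta^2$. Its variance is at most $\sum_i(\operatorname{artanh}r_i-\operatorname{artanh}sr_i)^2\le3\zeta^2$. By Chebyshev's inequality, it exceeds $\zeta^2+9\zeta$ with probability at most $1/24$. Changing measure gives $P_{-1}\{\Lambda\le q\}\ge e^{-\zeta^2-9\zeta}/24$. $\square$

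*Proof of Theorem 2, lower bound.* Suppose that a rule succeeds with $n$ observations on the instance of Lemma 4. Fix a nonempty $(4\kappa/N)$-separated set $\mathcal W$ and $\kappa'\in(\kappa,2\kappa]$. For $z\in\mathcal W$, put $\phi_z(x)=(\kappa'-N\operatorname{dist}(z,x))_+$. Given signs $s_{zjl}$, let the coordinates $Y_{jl}\in\{-\sigma,\sigma\}$ be conditionally independent with

$$\mathbb E[Y_{jl}\mid X=x]=\sum_{z\in\mathcal W}s_{zjl}\,\phi_z(x).$$

The functions $\phi_z$ are positive on disjoint balls. If $x$ and $x'$ lie in the balls of $z\ne z'$, then $\phi_z(x)+\phi_{z'}(x')\le N\operatorname{dist}(x,x')$. Thus the means are $N$-Lipschitz and bounded by $2\kappa$ in absolute value. Assumption 2 follows from Lemma 4(i) and Hoeffding's lemma.

Draw the signs independently for each pair $(z,j)$. With probability $1/2$, all $q$ signs are positive. Otherwise, exactly one uniformly chosen sign is negative. By Lemma 4(ii), whenever (1) holds, checking whether $u_j\in\hat{\mathcal U}(z)$ identifies the case for every pair.

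Put $r=2\kappa/\sigma$ and

$$I_1=\frac n{\sigma^2}\max_{z\in\mathcal W}\mathbb E\phi_z(X)^2,\qquad I=\frac{(\sqrt{I_1}+1)^2}{1-r^2}.$$

The sum $\sigma^{-2}\sum_i\phi_z(X^i)^2$ has mean at most $I_1$ and variance at most $r^2I_1$. It therefore exceeds $(1-r^2)I$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, the hypothesis of Lemma 5 holds with $r_i=\phi_z(X^i)/\sigma$ for at least half of the points $z\in\mathcal W$.

Given the features, the pairs $(z,j)$ have independent priors and disjoint, independent blocks of data. The remaining data carry no information about the signs. The posterior is therefore a product, and the largest probability of identifying every case is the product of the individual largest probabilities. With $\eta=e^{-(\zeta+5)^2}/144$, Lemma 5 gives

$$\rho\ge\tfrac12\big(1-e^{-M|\mathcal W|\eta/2}\big).$$

Since $\rho\le1/4$, we get $M|\mathcal W|\eta\le8\rho$. Hence

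$$\zeta\ge\zeta_0-8,\qquad\zeta_0:=\sqrt{\log(M|\mathcal W|/\rho)}.$$

If $q=1$, then $\sqrt{2I}=2\zeta$. If $q>1$, Lemma 4(iii) and $\kappa/\sigma\to0$ give $\zeta_0>8$ eventually, so $\zeta>0$. In either case the definition of $\zeta$ yields $\sqrt{2I}=\zeta+\sqrt{\zeta^2+\log q}$. By Lemma 4(iii),

$$\sqrt{2I}\ge\zeta_0+\sqrt{\zeta_0^2+\log q}-16\ge\sqrt{2\Phi(|\mathcal W|/\rho)}-C\sqrt{d_u}.$$

Letting $\kappa'\downarrow\kappa$, we obtain

$$\Big(\frac n{\sigma^2}\max_{z\in\mathcal W}\chi(z)\Big)^{1/2}\ge\sqrt{(1-r^2)\Phi(|\mathcal W|/\rho)}-C\sqrt{d_u}.$$

Choose $\mathcal W$ to attain the supremum defining $\bar n$ within a factor $1-o(1)$. By (11), $d_u=o(\Phi(|\mathcal W|/\rho))$. Since $r\to0$, it follows that $n\ge(1-o(1))\bar n$. $\square$

*Proof of Proposition 1.* Every $(4\kappa/N)$-separated set has at most $\vartheta^{-1}(N/(2\kappa))^{d_x}$ points. By (9) and (10),

$$\bar n\le(1+o(1))\,\sigma^2\Phi\big((N/\kappa)^{d_x}\big)/\chi_0,$$

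which is (2). Under the equality condition, $\chi=\chi_0$ on a fixed ball, which has positive probability. By Assumption 4, a maximal $(4\kappa/N)$-separated subset of that ball has at least a fixed multiple of $(N/\kappa)^{d_x}$ points. Taking it as $\mathcal W$ and using (10) gives the reverse inequality. $\square$

## 4 Conclusions

We determined the asymptotically smallest dataset that recovers the feasible regions of a contextual ECP within a given margin, uniformly over the features. A weighted SAA with a shifted target attains it. Feasibility has a cost that is bounded in the number of constraints, and concavity lowers the effective decision dimension from $d_u$ to $(d_u-1)/2$.

The optimality statements concern the entire feasible region, in the worst case over constraint functions. A single fixed objective or a low-dimensional $Y$ may require fewer observations. The method also needs the constants in Assumptions 1 and 2, and choosing them from data remains to be studied.
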